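# Approximating arbitrary martingales by equilibrium prices in market games with several assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In De Meyer's market game with one asset, equilibrium prices converge to a martingale determined by the law of the liquidation value. With several assets, Gensbittel showed that the limit points solve a covariance control problem. We prove that this problem may leave the dynamics of a stock essentially unrestricted. Fix a continuous square-integrable martingale with constant initial value and atomless terminal law, and an accuracy $\varepsilon$. Give the stock this terminal law. Then there are two European options such that, when they are traded with the stock, *every* limit stock price is within $\varepsilon$ of the given martingale. The result needs a crowding-out condition on the trading mechanism. This condition holds for the variation in any norm and for separate markets run by the same convex mechanism. For separate symmetric markets, one option is not enough. Under Gensbittel's assumptions, we also show that limit prices are always continuous, and we characterize the mechanisms for which, uniformly over priors, the limit is unique and reveals information gradually.

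*Key words and phrases.* Repeated games, maximal variation of martingales, stochastic control, price dynamics.

## 1. Introduction

This paper concerns the solutions of the covariance control problem
$$V_\infty(\mu)\triangleq\sup_X\ \mathbb E\Big[\int_0^1 r\big(\tfrac{d}{ds}\langle X\rangle_s\big)\,ds\Big].\tag{1}$$
Here $X$ is a continuous $\mathbb R^d$-valued martingale with absolutely continuous quadratic variation, and its terminal law is dominated by $\mu$ in the convex order. Gensbittel [10] derived (1) as the limit of market games in which an informed player trades $d$ assets whose liquidation values have prior law $\mu$. He proved that the limit points of the equilibrium prices solve a relaxed form of (1). We ask which price dynamics can arise in this way.

For one asset the answer is very restrictive. Following De Meyer and Moussa Saley [7], De Meyer [4] proved that the limit does not depend on the trading mechanism. It is $\mathbb E[\phi(B_1)\mid\mathcal F_t^B]$, where $B$ is a Brownian motion and $\phi$ is the nondecreasing map such that $\phi(B_1)$ has law $\mu$. This process, the continuous martingale of maximal variation (CMMV), has been proposed as a pricing model [5], largely because of its robustness. It persists in a model where monotone derivatives of the asset are also traded [9], and in a model with risk aversion [6].

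For several assets, [10] gives a verification theorem which assumes regularity of the dual HJB equation. The case $r(\Sigma)=Tr\sqrt\Sigma$ leads to the Bass martingales studied in [2], and duality for general costs is developed in [12, 20]. These works do not determine the range of possible dynamics.

Our main result is that two non-monotone derivatives can make the stock price follow any martingale, to any accuracy. It is similar in spirit to the Sonnenschein–Mantel–Debreu theorem on excess demand [3]. We then identify the mechanisms which retain two qualitative features of De Meyer's theorem: convergence of prices and gradual revelation.

**The problem of maximal variation.** Let $V$ be a real function on the set $\Delta_0^2$ of centered laws on $\mathbb R^d$ with finite variance. In the game, $V(\nu)$ is the one-round profit of the informed player when the price increment has law $\nu$. We call $V$ the *mechanism*. One maximizes
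$$\Psi_n(L)\triangleq\mathbb E\Big[\sum_{k=1}^nV\big([\![L_k-L_{k-1}\mid L_1,\dots,L_{k-1}]\!]\big)\Big]$$
over martingales with $L_0=\mathbb E[L_1]$ and $[\![L_n]\!]\preceq\mu$, where $[\![\cdot]\!]$ denotes the law. Under the assumptions below, $n^{-1/2}\sup\Psi_n\to V_\infty(\mu)$ [10, Theorem 1.3 and Lemma 3.6].

A sequence $(L^n)$ is *asymptotically optimal* if $n^{-1/2}\Psi_n(L^n)\to V_\infty(\mu)$. We identify it with the processes $X^n_t\triangleq L^n_{\lfloor nt\rfloor}$. Equilibrium prices form such sequences [4, 10, 11], and we use nothing else about the games.

**Assumptions on $V$.** Put $r(\Sigma)\triangleq\sup\{V(\nu):cov(\nu)=\Sigma\}$. We always make the five assumptions of [10].

- (A1) $V\ge0$, and every line through $0$ carries a law on which $V$ is positive.
- (A2) $V$ is Lipschitz for the Wasserstein distance of some order $p\in[1,2)$.
- (A3) $V([\![aY]\!])=aV([\![Y]\!])$ for $a>0$.
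- (A4) $V$ is concave on $\Delta_0^2$.
- (A5) $Y\mapsto r(cov(Y))$ is quasiconvex on $L^2$.

The following two families satisfy them (Lemma 5.4).

- **(N)** *Variation in a norm.* $V(\nu)=(\int\|x\|^pd\nu)^{1/p}$, for any norm on $\mathbb R^d$ and $1\le p<2$. This extends the problem of Mertens and Zamir [16].
- **(S)** *Separate markets.* $V(\nu)=\sum_iV_0(\nu^i)$, where the $\nu^i$ are the marginals of $\nu$, the mechanism $V_0$ satisfies A1–A4 on the line, and $Y\mapsto V_0([\![Y]\!])$ is convex.

In [10], a compact convex neighborhood $\Gamma$ of $0$ in the cone $S^d_+$ of nonnegative symmetric matrices is associated with $V$. For every $d\times d$ matrix $D$ it satisfies
$$r(DD^T)=\max\{Tr(D^TN):NN^T\in\Gamma\}.\tag{2}$$
We write $G(A)\triangleq\max_{P\in\Gamma}Tr(AP)$. By (2), $r(xx^T)^2=G(xx^T)$ for $x\in\mathbb R^d$.

**Definition 1.1.** A continuous martingale $Z$ is *admissible* if $Z_0=0$ and $\langle Z\rangle_t=\int_0^tP_sds$ with $P_s\in\Gamma$. The set of laws of admissible martingales is $Q_\Gamma$. A càdlàg martingale $(X,Z)$ is an *optimal pair* for $\mu$ if $Z$ is admissible, $[\![X_1]\!]\preceq\mu$ and $\mathbb E\langle X_1,Z_1\rangle=V_\infty(\mu)$. The set of laws of such $X$ is $\mathcal P_\infty(\mu)$.

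By [10, Theorem 1.4], asymptotically optimal sequences are relatively compact in the Meyer–Zheng topology, and their limit points lie in $\mathcal P_\infty(\mu)$.

**Main results.** For $T\subset[0,1]$, we compare the laws of two processes by
$$\mathcal D_T(X,M)\triangleq\inf\ \mathbb E\big[\sup_{t\in T}|X_t-M_t|^2\big]^{1/2},$$
where the infimum is over couplings. We put $\mathcal D\triangleq\mathcal D_{[0,1]}$.

In the first theorem, $\mathbb R^d=\mathbb R^m\times\mathbb R^2$. The first $m$ assets are stocks, with price $X^{\rm st}$, and the last two are options.

**Definition 1.2.** The mechanism has *crowding out* if the plane $\{0\}\times\mathbb R^2$ has a basis $(v,v')$ such that
$$r(vv^T+s^2v'v'^T)=r(vv^T)+o(s)\qquad\text{as }s\to0.$$

In words, while the informed player exploits news in the direction $v$, a small independent piece of news brings no first-order profit. Every mechanism in (N) or (S) has crowding out (Lemma 5.4).

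**Theorem 1.3.** *Assume A1–A5 and crowding out. Let $M$ be a square-integrable càdlàg martingale in $\mathbb R^m$, with $M_0$ constant and $\nu\triangleq[\![M_1]\!]$ atomless. Let $T\subset[0,1]$ be finite; if $M$ is continuous, $T=[0,1]$ is also allowed. Let $S$ have law $\nu$.*

*For every $\varepsilon>0$ there is a smooth compactly supported $g:\mathbb R^m\to\mathbb R^2$ such that, for $\mu=[\![(S,g(S))]\!]$,*
$$\mathcal D_T(X^{\rm st},M)\le\varepsilon\qquad\text{for every }X\in\mathcal P_\infty(\mu).$$
*Moreover, $\limsup_n\mathcal D_T(X^{n,\rm st},M)\le\varepsilon$ for every asymptotically optimal sequence. Both conclusions hold for all priors in a $d_{W_2}$-neighborhood of $\mu$.*

The law of the stocks is unchanged, and the options carry no additional private information. The conclusion covers all solutions, so it does not depend on a choice of equilibrium. The neighborhood contains finitely supported priors as well as priors with smooth densities. The payoff $g$ depends on $M$ and $\varepsilon$, and our construction makes it very large and highly oscillating.

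The number of options cannot be reduced in general.

**Proposition 1.4.** *Let $d=2$, and let $V$ be of type (S) with $V_0([\![-Y]\!])=V_0([\![Y]\!])$. For every $t<1$ and every non-Dirac law $\nu$ on $\mathbb R$ with finite variance, there is $c>0$ such that*
$$\mathbb E[(X^1_1-X^1_t)^2]\ge c$$
*for all $\mu\in\Delta^2$ with first marginal $\nu$ and all $X\in\mathcal P_\infty(\mu)$.*

So with one option, a nonconstant martingale which stops moving at time $t<1$ cannot be approximated. The next theorem describes the mechanisms which behave as in dimension one.

**Theorem 1.5.** *Under A1–A5, the following are equivalent.*

*(i) The function $r$ is strictly concave on $S_+^d$, and there is $\lambda>0$ such that, for every $A\in S^d_+$, the maximum defining $G(A)$ is attained at some $P\ge\lambda I$.*

*(ii) For every $\mu\in\Delta^2$, the set $\mathcal P_\infty(\mu)$ has a single element $X$. Moreover, for all $t\in(0,1)$ and $\varepsilon>0$ there is $\kappa>0$, independent of $\mu$, such that every Borel set $B$ with $\mu(B)\ge2\varepsilon$ satisfies*
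$$\mathbb P\big(\,\mathbb P(X_1\in B\mid\mathcal F^X_t)\ge\kappa\,\big)\ge1-\varepsilon.\tag{3}$$

*In that case $X_t=\nabla u(t,Z_t)$ for $0<t<1$, where $(X,Z)$ is an optimal pair and $u$ is a classical solution of $\partial_tu+\frac12G(\nabla^2u)=0$ on $(0,1)\times\mathbb R^d$.*

Condition (i) holds when $d=1$ and in the Bass case. It is incompatible with crowding out. We do not determine the full range of dynamics when neither condition holds.

One property of the CMMV survives for all mechanisms.

**Theorem 1.6.** *Assume A1–A5 and let $\mu\in\Delta^2$. Every $X\in\mathcal P_\infty(\mu)$ has continuous paths, a constant initial value and terminal law $\mu$. Every asymptotically optimal sequence satisfies $\inf_{X\in\mathcal P_\infty(\mu)}\mathcal D(X^n,X)\to0$.*

Section 2 extends the duality of [10] and proves Theorem 1.6. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.5 and Proposition 1.4. The appendix contains the classical results we quote and three technical lemmas.

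**Glossary of notations.**

- $\Delta^2$ is the set of laws on $\mathbb R^d$ with finite variance, $d_{W_2}$ is the Wasserstein distance of order 2, and $\preceq$ is the convex order.
- $f^*$ is the Fenchel transform of $f$, and $\mathcal E(f)\triangleq\sup_{Q_\Gamma}\mathbb E[f(Z_1)]$.
- $(\mathcal F_t)$ is the filtration of the martingale under consideration, and $(\mathcal F^X_t)$ is the one generated by $X$.
- $P_t$ is the covariance rate of an admissible martingale.
- $\gamma$ is a standard Gaussian variable of the appropriate dimension, and $c_0>0$ is such that $c_0I\in\Gamma$.

## 2. Properties of the limit problem.

We first recall what we need from [10]. We then extend the dual description of the solutions to all priors in $\Delta^2$, with no regularity assumption.

### 2.1. Known results.

The function $r$ is concave and nondecreasing [10, Lemma 2.3]. That lemma gives (2) for a set whose convex hull is $\Gamma$. By concavity, the resulting inequality $Tr(BP)\le r(BPB^T)$ extends to all $P\in\Gamma$. Taking $P=NN^T$ and $B=DN^+$, where $N^+$ is the pseudo-inverse, gives (2) as stated.

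We also use the following facts.

- **(F1)** $Q_\Gamma$ is compact, and $V_\infty(\mu)$ is the maximum of $\mathbb E\langle L,Z_1\rangle$ over couplings of a variable $L$ of law $\mu$ with an admissible $Z$ [10, Theorem 1.3]. In particular, $V_\infty$ is positively homogeneous and $d_{W_2}$-Lipschitz.
- **(F2)** $V_\infty$ is strictly increasing for the convex order [10, Lemma 4.10].
- **(F3)** If $X\in\mathcal P_\infty(\mu)$ and $t\in[0,1]$, then $V_\infty(\mu)\ge\sqrt t\,V_\infty([\![X_0]\!])+\sqrt{1-t}\,V_\infty(\mu)$. This combines Lemma 4.8 of [10] with the two assertions of its Lemma 4.9, the second taken at time $0$.
- **(F4)** If $\mu$ is carried by a compact convex set $K$, there is a closed convex function $\phi$ with domain in $K$ such that $V_\infty(\mu)=\int\phi\,d\mu+\mathcal E(\phi^*)$ [10, Proposition 4.4].

### 2.2. Potentials.

A *potential* for $\mu$ is a finite convex function $f$ on $\mathbb R^d$ such that
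$$\int f^*d\mu+\mathcal E(f)\le V_\infty(\mu).$$
Both terms on the left are then finite. Fenchel's inequality shows that equality holds.

**Lemma 2.1.** *Every $\mu\in\Delta^2$ has a potential. If $\mu$ is centered and carried by a subspace with orthogonal projection $\pi$, one can take $f=f\circ\pi$.*

*Proof.* Translating $\mu$ amounts to adding a linear function to $f$, so we assume that $\mu$ is centered. Let $L$ have law $\mu$. Let $L_n$ be its conditional expectations with respect to finite $\sigma$-fields increasing to $\sigma(L)$. By (F4) and (F2), there are Lipschitz convex functions $f_n=f_n\circ\pi$ with
$$\mathbb E[f_n^*(L_n)]+\mathcal E(f_n)\le V_\infty(\mu).$$

Normalize them by $f_n(0)=0$. Then $f_n^*\ge0$ and $\mathcal E(f_n)\ge0$, so both terms lie in $[0,V_\infty(\mu)]$. Jensen's inequality gives $f_n\ge-f_n^*(0)\ge-V_\infty(\mu)$. We also have $\mathbb E[f_n(\sqrt{c_0}\gamma)]\le V_\infty(\mu)$.

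The convex functions $f_n$ are therefore bounded in $L^1_{loc}$, and a subsequence converges locally uniformly to some $f$. Since $L_n\to L$, we have $f^*(L)\le\liminf f_n^*(L_n)$ almost surely. Fatou's lemma, applied to both terms, shows that $f$ is a potential. □

For a finite convex function $f$, define
$$u(t,z)\triangleq\sup_{Q_\Gamma}\mathbb E[f(z+Z_{1-t})]=\sup_{Q_\Gamma}\mathbb E[f(z+\sqrt{1-t}\,Z_1)].\tag{4}$$
For every admissible $Z$, the dynamic programming principle gives
$$\mathbb E[u(t+s',z+Z_{s'})\mid\mathcal F_s]\le u(t+s,z+Z_s),\qquad0\le s\le s'\le1-t.\tag{5}$$
This is classical for Lipschitz $f$ [8, 18]. The general case follows by taking Lipschitz convex functions increasing to $f$.

**Proposition 2.2.** *Let $f$ be a potential for $\mu$. On $(0,1)\times\mathbb R^d$, the function $u$ is finite and continuous, and has a continuous spatial gradient. Every optimal pair $(X,Z)$ has the following properties.*

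1. *$X_1$ has law $\mu$ and belongs to $\partial f(Z_1)$. It is a function of $\pi Z_1$ whenever $\pi$ is the orthogonal projection on a subspace carrying $\mu$.*
2. *$\mathbb E[f(Z_1)]=\mathcal E(f)$, and $u(t,Z_t)$ is a martingale.*
3. *$X_t=\nabla u(t,Z_t)$ for $0<t<1$. The process $X$ is continuous and $X_0$ is constant.*

*Proof.* By (5), $\mathbb E[u(t,\sqrt{c_0t}\,\gamma)]\le u(0,0)<\infty$. So for $t>0$ the convex function $u(t,\cdot)$ is finite almost everywhere, hence everywhere. By (4), $u$ is jointly convex in $(\sqrt{1-t},z)$. It is therefore locally Lipschitz on $(0,1)\times\mathbb R^d$.

Suppose that $u(t,\cdot)$ has two subgradients $x\ne x'$ at $z$. Then (5) gives
$$u(t-s,z)\ge u(t,z)+\sqrt{c_0s}\ \mathbb E\max(\langle x,\gamma\rangle,\langle x',\gamma\rangle),$$
which contradicts the Lipschitz property as $s\to0$. Thus $\nabla u$ exists. It is jointly continuous, because pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients.

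For an optimal pair,
$$V_\infty(\mu)=\mathbb E\langle X_1,Z_1\rangle\le\mathbb E[f^*(X_1)]+\mathbb E[f(Z_1)]\le\int f^*d\mu+\mathcal E(f)\le V_\infty(\mu).$$
Hence $X_1\in\partial f(Z_1)$ and $\mathbb E[f(Z_1)]=u(0,0)$. Together with (5), this proves 2.

Let $\hat X\triangleq\mathbb E[X_1\mid\pi Z_1]$. Then $[\![\hat X]\!]\preceq[\![X_1]\!]\preceq\mu$ and $\mathbb E\langle\hat X,Z_1\rangle=V_\infty(\mu)$. By (F2) the three laws coincide. Comparing second moments gives $\hat X=X_1$, which proves 1.

For $0<t<1$ and rational $y$, (5) yields
$$u(t,Z_t+y)\ge\mathbb E[f(Z_1+y)\mid\mathcal F_t]\ge u(t,Z_t)+\langle X_t,y\rangle.$$
Thus $X_t=\nabla u(t,Z_t)$. As $X$ is càdlàg, it is continuous on $[0,1)$. It is continuous at $1$ because $X_1$ is a function of $Z_1$, which is $\mathcal F_{1-}$-measurable. Finally, letting $t\to0$ in (F3) gives $V_\infty([\![X_0]\!])=0$, so $X_0$ is constant by (F2). □

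*Proof of Theorem 1.6.* The first assertion follows from Lemma 2.1 and Proposition 2.2.

Every subsequence of $(X^n)$ has a further subsequence converging in the Meyer–Zheng topology to some $X\in\mathcal P_\infty(\mu)$. Extend the paths as constants after time $1$. By [17, Theorem 5], after one more extraction, the finite-dimensional laws converge on a set of times of full Lebesgue measure. We may add the time $1$ to this set. We may also add the time $0$, since $X_0^n$ and $X_0$ both equal the mean of $\mu$.

All marginals are dominated by $\mu$, so they are uniformly square-integrable. Hence $\mathcal D_T(X^n,X)\to0$ for every finite subset $T$ of this set of times. Lemma 5.2 gives $\mathcal D(X^n,X)\to0$ along the subsequence. □

## 3. Approximation of arbitrary martingales.

The proof of Theorem 1.3 has three parts. We first build potentials which force the dual martingale $Z$ to follow a prescribed schedule of directions. With crowding out, one coordinate of $Z$ can then be made to move only during short bursts of rapidly decreasing length. Next we show that the successive digits of its terminal value are revealed at prescribed dates. Finally we make the stock a function of these digits, and make the options large enough to dictate the informed player's behavior.

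### 3.1. Imposing a schedule.

This subsection does not use crowding out. Fix dates $0=s_0<s_1<\dots<s_p<1$, vectors $v_1,\dots,v_p$ with $G(v_jv_j^T)=1$, and a matrix $A\in S^d_+$. Put $A(t)\triangleq v_jv_j^T$ on $[s_{j-1},s_j)$ and $A(t)\triangleq A$ on $[s_p,1]$. The *deficit* of an admissible martingale is
$$\operatorname{def}(Z)\triangleq\mathbb E\int_0^1\big[G(A(t))-Tr(A(t)P_t)\big]dt.$$
The integrand is nonnegative and bounded.

**Proposition 3.1.** *For every $\delta>0$, there are $\eta>0$ and a function*
$$f(z)=\sum_{j=1}^pa_je^{k_j\langle v_j,z\rangle}+\tfrac12\langle Az,z\rangle,\qquad a_j,k_j>0,$$
*with the following properties. The supremum $\mathcal E(f)$ is finite and attained, and $\operatorname{def}(Z)\le\delta$ whenever $Z$ is admissible and $\mathbb E[f(Z_1)]\ge\mathcal E(f)-\eta$.*

Each exponential acts as a lottery ticket. Its expectation comes from a rare event, and along typical paths its conditional value decays at rate $k_j^2/2$. We choose the parameters so that, between two consecutive dates, one term is worth far more than all the others together.

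*Proof.* Let $K$ be a large parameter. For $j\le p$, put
$$\ell_j(t)\triangleq\sum_{i=j}^p(s_i-t),\qquad k_j\triangleq K\sqrt{2(p+1-j)},\qquad w_j(t,z)\triangleq\exp\big(k_j\langle v_j,z\rangle+K^2\ell_j(t)\big).$$
Also put $\ell_{p+1}\triangleq0$ and
$$w_{p+1}(t,z)\triangleq\tfrac12\langle Az,z\rangle+\tfrac12(1-t)G(A).$$
Since $\ell_j-\ell_{j+1}=s_j-t$, the function $\ell_j$ is strictly larger than all the others on $(s_{j-1},s_j)$, where $s_{p+1}\triangleq1$. Define $f\triangleq\sum_{j\le p+1}w_j(1,\cdot)$.

Admissible martingales have uniformly bounded exponential moments of every order. Hence $\mathbb E[f(Z_1)]$ is continuous on the compact set $Q_\Gamma$. The deficit is also continuous, being an affine function of the second moments of finitely many increments. By compactness, it suffices to prove that the deficit of the exact maximizers tends to $0$ uniformly as $K\to\infty$.

*Step 1: a switching inequality.* We have $\partial_tw_j=-\frac12k_j^2w_j$ for $j\le p$. By Itô's formula, each $W^j_t\triangleq w_j(t,Z_t)$ is a nonnegative supermartingale. It is a martingale when $P_t$ is a constant maximizer for $v_jv_j^T$, or for $A$ if $j=p+1$.

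Let $Z$ be a maximizer. Then $\mathbb E[f(Z_1)\mid\mathcal F_t]\ge W^j_t$ almost surely. Indeed, on the event where this fails, we could continue after time $t$ with an independent Brownian motion having that constant covariance, and increase $\mathbb E[f(Z_1)]$. Since $f(Z_1)=\sum_iW_1^i$, the supermartingale property gives, for $t\le t'\le1$,
$$W^j_t-\mathbb E[W^j_{t'}\mid\mathcal F_t]\le\sum_{i\ne j}W^i_t.\tag{6}$$

*Step 2: the phases $j\le p$.* Fix a compact interval $I\subset(s_{j-1},s_j)$, and put
$$\rho_t\triangleq1\wedge\sum_{i\ne j}W^i_t/W^j_t.$$
If $t\in I$ and $|Z_t|\le\sqrt K$, then $\rho_t\le\exp(CK^{3/2}-cK^2)$, with constants $c,C>0$ independent of $K$ and $Z$. Also $\mathbb P(|Z_t|>\sqrt K)\le C/K$. Hence $\sup_{t\in I}\mathbb E[\rho_t]\le\varepsilon_K$, where $\varepsilon_K\to0$ does not depend on $Z$.

Take $t\in I$ and $t'=t+k_j^{-2}$, which is at most $1$ for large $K$. Write $W^j_{t'}/W^j_t=Re^{-\beta}$, where
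$$R\triangleq\exp\Big(k_j\langle v_j,Z_{t'}-Z_t\rangle-\frac{k_j^2}2\int_t^{t'}\langle P_sv_j,v_j\rangle ds\Big),\qquad\beta\triangleq\frac{k_j^2}2\int_t^{t'}\big(1-\langle P_sv_j,v_j\rangle\big)ds.$$
We have $0\le\beta\le\frac12$, $\mathbb E[R\mid\mathcal F_t]=1$ and $\mathbb E[R^{-1}]\le3$.

Dividing (6) by $W^j_t$ gives $\mathbb E[R(1-e^{-\beta})]\le\varepsilon_K$, and hence $\mathbb E[R\beta]\le2\varepsilon_K$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\beta]^2\le\mathbb E[R\beta]\,\mathbb E[R^{-1}\beta]\le3\varepsilon_K.$$
So the contribution of $[t,t']$ to the deficit of phase $j$ is at most $2(t'-t)\sqrt{3\varepsilon_K}$. Covering $I$ by consecutive intervals of this kind shows that its contribution tends to $0$.

*Step 3: the last phase.* Fix $t\in(s_p,1)$. With $j=p+1$ and $t'=1$, inequality (6) reads
$$\tfrac12\,\mathbb E\Big[\int_t^1\big(G(A)-Tr(AP_s)\big)ds\ \Big|\ \mathcal F_t\Big]\le\sum_{i\le p}W^i_t.$$
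The left side is uniformly bounded. The right side tends to $0$ in probability, uniformly in $Z$, because $\ell_i(t)<0$ for all $i\le p$. So the contribution of $[t,1]$ tends to $0$.

The times not covered by Steps 2 and 3 can be given arbitrarily small total length. This completes the proof. □

Crowding out provides a direction $v$ whose use freezes another direction $e$.

**Lemma 3.2.** *Assume crowding out. There are $v,e\in\{0\}\times\mathbb R^2$ with $G(vv^T)=G(ee^T)=1$ such that, for every $\delta>0$, some constant $C$ satisfies*
$$\langle Pe,e\rangle\le\delta+C\big(1-\langle Pv,v\rangle\big)\qquad\text{for all }P\in\Gamma.$$

*Proof.* Scale the basis $(v,v')$ so that $r(vv^T)=1$. Let $P$ be a relative interior point of the convex set $\Gamma_v\triangleq\{P\in\Gamma:\langle Pv,v\rangle=1\}$, and put $N\triangleq\sqrt P$.

Suppose that $Nv$ and $Nv'$ are linearly independent. Then there is a unit vector $x\perp Nv$ with $\langle Nv',x\rangle>0$. Applying (2) to $D=v(Nv)^T+s\,v'x^T$ gives
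$$r(vv^T+s^2v'v'^T)\ge1+s\langle Nv',x\rangle,$$
which contradicts crowding out.

So $Pe=0$ for some nonzero $e$ in the plane. Since $P$ is a relative interior point and the matrices are nonnegative, every element of $\Gamma_v$ annihilates $e$. Normalize $e$. The inequality follows because $1-\langle Pv,v\rangle$ is bounded away from $0$ on the compact set $\{P\in\Gamma:\langle Pe,e\rangle\ge\delta\}$. □

### 3.2. Recording a martingale in a terminal value.

Let $T=\{0=t_0<t_1<\dots<t_N=1\}$. For small $\alpha>0$, define the set of bursts
$$J_\alpha\triangleq\bigcup_{j=1}^N\,[t_{j-1},\,t_{j-1}+\alpha^{4j}).$$

**Proposition 3.3.** *Let $M$ be a square-integrable martingale in $\mathbb R^m$ with $M_0$ constant, and let $\varepsilon>0$. For all sufficiently small $\alpha$, there is a bounded continuous function $h:\mathbb R\to\mathbb R^m$ with the following property. Let $\xi$ be a continuous real martingale, in any filtration, with $\xi_0=0$, $d\langle\xi\rangle_t=q_tdt$, $0\le q_t\le1$ and*
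$$\mathbb E\int_0^1|q_t-\mathbb 1_{J_\alpha}(t)|\,dt\le\alpha^{4N+4}.\tag{7}$$
*Then the martingale $Y_t\triangleq\mathbb E[h(\xi_1)\mid\mathcal F_t]$ satisfies $\mathcal D_T(Y,M)\le\varepsilon$.*

*Proof.* Let $U$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^N$. For a function $F$ on the torus, let $F_j$ be its average over the last $N-j$ coordinates.

Simulate $M_{t_1},\dots,M_{t_N}$ successively from their conditional laws, using one coordinate of $U$ at each step. This gives a square-integrable $F$ such that $(F_j(U))_{j\le N}$ has the law of $(M_{t_j})_{j\le N}$. Choose an $\mathbb R^m$-valued trigonometric polynomial $H$ with $\|H(U)-F(U)\|_2\le\varepsilon/4$. By Doob's inequality,
$$\big\|\max_j|H_j(U)-F_j(U)|\big\|_2\le\varepsilon/2.$$

Define
$$\Theta(x)\triangleq(\alpha^{-2j-1}x\bmod2\pi)_{1\le j\le N},\qquad h\triangleq H\circ\Theta.$$
Consider any sequence $\alpha\to0$, with martingales $\xi$ satisfying (7). The functions $H_j$ are bounded and continuous, so it suffices to prove that
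$$\Theta(\xi_1)\to U\text{ in law},\qquad\mathbb E[H(\Theta(\xi_1))\mid\mathcal F_{t_j}]-H_j(\Theta(\xi_1))\to0\text{ in }L^1.\tag{8}$$

Put $\delta\triangleq\alpha^{4N+4}$, and let $\tau(t)$ be the length of $J_\alpha\cap[t,1]$. For real $\omega$, the process $\exp(i\omega\xi_t-\omega^2\tau(t)/2)$ has a drift of modulus at most $\frac12\omega^2|q_t-\mathbb 1_{J_\alpha}(t)|$. Hence
$$\mathbb E\,\big|\mathbb E[e^{i\omega\xi_1}\mid\mathcal F_t]\big|\le e^{-\omega^2\tau(t)/2}+\omega^2\delta/2.\tag{9}$$
Comparing with the $\mathcal F_t$-measurable variable $e^{i\omega\xi_t}$, we also get
$$\mathbb E\,\big|e^{i\omega\xi_1}-\mathbb E[e^{i\omega\xi_1}\mid\mathcal F_t]\big|^2\le\omega^2\,\mathbb E[(\xi_1-\xi_t)^2]\le\omega^2(\tau(t)+\delta).\tag{10}$$

Fix $b\in\mathbb Z^N\setminus\{0\}$, and let $l$ be the index of its last nonzero coordinate. Then $e^{i\langle b,\Theta(\xi_1)\rangle}=e^{i\omega\xi_1}$ with $\omega\sim b_l\alpha^{-2l-1}$, and $\omega^2\delta=O(\alpha^2)$.

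- If $j<l$, then $\tau(t_j)\ge\alpha^{4l}$, so $\omega^2\tau(t_j)\to\infty$. By (9), the conditional expectation of this character at time $t_j$ tends to $0$.
- If $j\ge l$, then $\tau(t_j)\le N\alpha^{4l+4}$, so $\omega^2\tau(t_j)\to0$. By (10), the difference between the character and its conditional expectation tends to $0$.

The case $j=0$ gives the first part of (8). The second part follows because $H_j$ retains exactly the constant term and the characters of $H$ with $l\le j$. □

### 3.3. Construction of the options.

*Proof of Theorem 1.3.* By Lemma 5.2 we may assume that $T$ is finite, and we may add $0$ and $1$ to it. By Theorem 1.6, the assertion on asymptotically optimal sequences follows from the assertion on $\mathcal P_\infty(\mu)$. We prove the latter with $4\varepsilon$ in place of $\varepsilon$.

*Step 1: the potential.* Take $\alpha$ and $h$ from Proposition 3.3, and $v,e$ from Lemma 3.2. Consider the schedule which equals $ee^T$ on $J_\alpha$ and $vv^T$ elsewhere. For an admissible $Z$, put $\xi\triangleq\langle e,Z\rangle$.

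On $J_\alpha$, the integrand of the deficit is $1-q_t$. Off $J_\alpha$, Lemma 3.2 controls $q_t$ in terms of that integrand. So $\xi$ satisfies (7) as soon as $\operatorname{def}(Z)$ is small enough. Proposition 3.1 then provides $\eta>0$ and
$$f(z)=\varphi(\langle e,z\rangle)+\psi(\langle v,z\rangle),$$
with $\varphi$ and $\psi$ smooth and convex and $\varphi''>0$, such that
$$\mathbb E[f(Z_1)]\ge\mathcal E(f)-\eta\quad\Longrightarrow\quad\mathcal D_T\big((\mathbb E[h(\xi_1)\mid\mathcal F_t])_t,\,M\big)\le\varepsilon.\tag{11}$$

*Step 2: a reference prior.* Let $\zeta$ be the terminal value of a maximizer for $\mathcal E(f)$. Put $O^*\triangleq\nabla f(\zeta)$. This variable is square-integrable and takes values in $\{0\}\times\mathbb R^2$, which we identify with $\mathbb R^2$.

By (11), the law of $h(\langle e,\zeta\rangle)$ is within $\varepsilon$ of $\nu$ for $d_{W_2}$. So on an extension of the probability space there is $S^*$ of law $\nu$ with
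$$\|S^*-h(\langle e,\zeta\rangle)\|_2\le\varepsilon.$$

We claim that there is an integer $n$ with the following property. If the law of a pair $(S',O')$ is within $1/n$ of $[\![(S^*,O^*)]\!]$ for $d_{W_2}$, then every $X\in\mathcal P_\infty([\![(S',nO')]\!])$ satisfies $\mathcal D_T(X^{\rm st},M)\le4\varepsilon$.

*Step 3: proof of the claim.* Suppose that the claim fails. For each $n$, choose a violating prior and a violating optimal pair. Denote its second component by $Z^n$, and the terminal value of its first component by $(S^n,nO^n)$. By Proposition 2.2, this terminal value has the law of the prior. By gluing, each probability space can be extended to carry a copy of $(S^*,\zeta)$ such that
$$\|S^n-S^*\|_2+\|O^n-O^*\|_2\to0.$$

By optimality and (F1),
$$\mathbb E\big\langle(S^n/n,O^n),Z^n_1\big\rangle=V_\infty([\![(S^n/n,O^n)]\!])\longrightarrow V_\infty([\![O^*]\!])\ge\mathbb E\langle O^*,\zeta\rangle.$$
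The variables $Z^n_1$ are bounded in $L^2$. Hence $\liminf_n\mathbb E\langle\nabla f(\zeta),Z^n_1-\zeta\rangle\ge0$. Since $\mathbb E[f(\zeta)]=\mathcal E(f)$, we also have
$$\mathbb E\big[f(Z^n_1)-f(\zeta)-\langle\nabla f(\zeta),Z^n_1-\zeta\rangle\big]+\big(\mathcal E(f)-\mathbb E[f(Z^n_1)]\big)=-\mathbb E\langle\nabla f(\zeta),Z^n_1-\zeta\rangle.$$
Both terms on the left are nonnegative, so both tend to $0$.

The convergence of the second term shows that (11) applies to $Z^n$ for large $n$, in the filtration of the optimal pair.

The first term is at least the expectation of
$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y),\qquad x=\xi_1^n,\quad y=\langle e,\zeta\rangle.$$
This expression is bounded away from $0$ when $y$ is bounded and $|x-y|$ is bounded away from $0$. The law of $\zeta$ is fixed, so $\xi^n_1-\langle e,\zeta\rangle\to0$ in probability. As $h$ is bounded and continuous,
$$\limsup_n\|S^n-h(\xi^n_1)\|_2\le\varepsilon.$$

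The stock price is $\mathbb E[S^n\mid\mathcal F_t]$. By Doob's inequality and (11), its $\mathcal D_T$-distance to $M$ is at most $3\varepsilon+o(1)$. This is a contradiction, and the claim is proved.

*Step 4: the payoffs.* Fix $n$ as in the claim. Since $\nu$ is atomless, Lemma 5.3 gives a smooth compactly supported $g_0$ such that $[\![(S,g_0(S))]\!]$ is within $1/(2n)$ of $[\![(S^*,O^*)]\!]$. Put $g\triangleq ng_0$. The claim applies to $\mu=[\![(S,g(S))]\!]$ and to all priors sufficiently close to it. □

**Remark 3.4.** Atomlessness is used only in Step 4. If $\nu$ has atoms, the conclusions hold for the prior $[\![(S^*,nO^*)]\!]$. The two additional assets then need not be functions of the stocks.

## 4. Characterization of the mechanisms with gradual revelation.

The sufficiency in Theorem 1.5 rests on the regularity theory recalled in Section 5.1. The necessity uses Proposition 3.1 again.

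### 4.1. The elliptic case.

**Lemma 4.1.** *If $r$ is strictly concave and $A\in S^d_+$, then $APA$ is the same for all maximizers $P$ in the definition of $G(A)$.*

*Proof.* Let $P$ be a maximizer, and apply (2) to $D=A\sqrt P$. The choice $N=\sqrt P$ gives $r(APA)\ge G(A)$. For every $N$ with $NN^T\in\Gamma$, the Cauchy–Schwarz inequality gives
$$Tr(\sqrt PAN)\le\sqrt{Tr(AP)\,Tr(ANN^T)}\le G(A).$$
So $r$ is constant on the convex set of these matrices $APA$. By strict concavity, this set is a point. □

*Proof of Theorem 1.5, (i) implies (ii).* We may assume that $\mu$ is centered and is not a Dirac mass. Let $E$ be the span of its support and $\pi$ the orthogonal projection on $E$. Take a potential $f=f\circ\pi$, so that $u(t,z)=u(t,\pi z)$. Let $(X,Z)$ be an optimal pair.

*Step 1: regularity.* Put $\Gamma_\lambda\triangleq\{P\in\Gamma:P\ge\lambda I\}$ and $G_\lambda(A)\triangleq\max_{P\in\Gamma_\lambda}Tr(AP)$. The operator $G_\lambda$ is convex and uniformly elliptic. By (i), it agrees with $G$ on $S^d_+$.

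Let $f_k$ be Lipschitz convex functions increasing to $f$. Define $u_k$ by (4), with $f_k$ and $\Gamma_\lambda$ in place of $f$ and $\Gamma$. Then $u_k$ is convex and Lipschitz in $z$, and it is a viscosity solution of $\partial_tu_k+\frac12G_\lambda(\nabla^2u_k)=0$ [8]. By (P1), it is a classical solution.

Since $\nabla^2u_k\ge0$, the function $u_k$ also solves the equation with $G$. Itô's formula then shows that $u_k$ is the value function of $f_k$ for $\Gamma$ as well. Hence $u_k$ increases to $u$, which is locally bounded on $(0,1)\times\mathbb R^d$. By the estimates in (P1), $u$ is a classical solution there.

*Step 2: strict convexity on $E$.* Fix $x\in E\setminus\{0\}$. Choose measurably a maximizer $P(t,z)\in\Gamma_\lambda$ for $\nabla^2u(t,z)$. The second differences
$$w_s(t,z)\triangleq s^{-2}\big(u(t,z+sx)+u(t,z-sx)-2u(t,z)\big)$$
are nonnegative and satisfy $\partial_tw_s+\frac12Tr(P\nabla^2w_s)\le0$. As $s\to0$, they converge locally uniformly to $\langle\nabla^2u\,x,x\rangle$.

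Suppose that this limit vanishes at some point $(t_0,z_0)$. By the weak Harnack inequality in (P2), it vanishes on $(t_0,1)\times\mathbb R^d$. For $t\in(t_0,1)$, the convex function $u(t,\cdot)$ is then affine on every line with direction $x$. By convexity, its slope is the same on all these lines. So $\langle x,X_t\rangle$ is deterministic.

Letting $t\to1$, we find that $\langle x,X_1\rangle$ is constant. This contradicts the definition of $E$. Therefore $\nabla^2u$ is positive definite on $E$.

*Step 3: uniqueness.* By Step 2 and Lemma 4.1, the matrix $a(t,z)\triangleq\pi P\pi$ does not depend on the maximizer $P$ for $\nabla^2u(t,z)$. It is continuous on $(0,1)\times E$, since the set of maximizers is upper semicontinuous. It is bounded and is at least $\lambda I$ on $E$.

The process $u(t,Z_t)$ is a martingale. By Itô's formula, $P_t$ is a maximizer for $\nabla^2u(t,Z_t)$ almost everywhere. Thus $\pi Z$ has covariance rate $a(t,\pi Z_t)$. By (P3), for every $s\in(0,1)$, the conditional law of its future given $\mathcal F_s$ is $\mathbb P_{s,\pi Z_s}$.

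The coefficient $a$ may be discontinuous at time $0$, so one more argument is needed. Let $\phi$ be bounded and continuous, let $t\in(0,1)$, and put $w(s,z)\triangleq\mathbb E_{s,z}[\phi(Z_t)]$. By (P3), $w(s,\cdot)$ is Hölder continuous, uniformly for $0<s\le t/2$. Since $Z_s\to0$,
$$\mathbb E[\phi(\pi Z_t)]=\mathbb E[w(s,\pi Z_s)]=\lim_{s\to0}w(s,0).$$
The limit does not depend on the optimal pair. So the marginals of $\pi Z$, and hence its law, are uniquely determined. By Proposition 2.2, the law of $X$ is unique.

*Step 4: gradual revelation.* Choose $R$, depending only on $\Gamma$ and $\varepsilon$, such that $\mathbb P(|Z_s|>R)\le\varepsilon$ for all $s$. Since $X_1$ is a function of $\pi Z_1$, we can write
$$\mathbb P(X_1\in B\mid\mathcal F_s)=w(s,\pi Z_s),\qquad w(s,z)\triangleq\mathbb P_{s,z}(Z_1\in B'),$$
for some Borel set $B'$. By Step 2, $\pi Z_s$ is a function of $X_s$. The same formula therefore holds with $\mathcal F^X_s$.

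Put $t'\triangleq(1+t)/2$. Since $\mathbb E[w(t',\pi Z_{t'})]=\mu(B)\ge2\varepsilon$, we have $\sup_{|z'|\le R}w(t',z')\ge\varepsilon$. Harnack's inequality gives $w(t,z)\ge\varepsilon/C$ for $|z|\le R$, where $C$ does not depend on $\mu$ or $B$. This proves (3). □

### 4.2. The converse.

*Proof of Theorem 1.5, (ii) implies (i).* Suppose first that $r$ is not strictly concave. Choose $\Sigma_0\ne\Sigma_1$ whose midpoint $\Sigma$ satisfies $2r(\Sigma)=r(\Sigma_0)+r(\Sigma_1)$. Let $\mu$ be the centered Gaussian law with covariance $\Sigma$. By (1) and Jensen's inequality, $V_\infty(\mu)\le r(\Sigma)$.

Consider the Gaussian martingale with covariance rate $\Sigma_0$ on $[0,\frac12]$ and $\Sigma_1$ afterwards. Taking maximizers in (2) gives an admissible $Z$, driven by the same Brownian motion, with $\mathbb E\langle X_1,Z_1\rangle=r(\Sigma)$. So this martingale belongs to $\mathcal P_\infty(\mu)$. Exchanging $\Sigma_0$ and $\Sigma_1$ gives a second element, which contradicts (ii).

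Suppose now that the ellipticity condition fails, and fix $\lambda>0$. The matrices $A\in S_+^d$ which have a maximizer $P\ge\lambda I$ form a closed proper subset of $S^d_+$. Its complement contains a positive definite $A$ at which $G$ is differentiable. The maximizer $P$ for this $A$ is unique. There is a vector $e$ with $G(ee^T)=1$ and $\langle Pe,e\rangle<\lambda/c_0$.

Apply Proposition 3.1 with $p=1$, $s_1=\frac12$, $v_1=e$ and this $A$. Let $Z$ maximize $\mathbb E[f(Z_1)]$, and put $\xi\triangleq\langle e,Z\rangle$. If $\delta$ is small enough, the compactness argument of Lemma 3.2 gives
$$\mathbb E\big[\tfrac12-\langle\xi\rangle_{1/2}\big]\le\lambda,\qquad\mathbb E[(\xi_1-\xi_{1/2})^2]\le\lambda/c_0.\tag{12}$$

Put $\mu\triangleq[\![\nabla f(Z_1)]\!]$ and $X_t\triangleq\mathbb E[\nabla f(Z_1)\mid\mathcal F_t]$. Then
$$\int f^*d\mu+\mathcal E(f)=\mathbb E\langle X_1,Z_1\rangle\le V_\infty(\mu).$$
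So $f$ is a potential and $(X,Z)$ is an optimal pair.

The function $f(z)-\frac12\langle Az,z\rangle$ is convex. By (4), so is $u(t,z)-\frac12\langle Az,z\rangle$. Hence $\nabla f$ and $\nabla u(\frac12,\cdot)$ are injective. By Proposition 2.2, $\xi_{1/2}$ is a function of $X_{1/2}$. Also $\{\xi_1>0\}=\{X_1\in B\}$ for some Borel set $B$.

Let $\lambda\to0$. By (12), $\xi_{1/2}$ converges in law to a centered Gaussian variable of variance $\frac12$, and $\xi_1-\xi_{1/2}\to0$ in $L^2$. Therefore $\mu(B)\to\frac12$ and
$$\mathbb P(X_1\in B\mid\mathcal F^X_{1/2})-\mathbb 1_{\{\xi_{1/2}>0\}}\to0\quad\text{in }L^1.$$
This contradicts (3) with $t=\frac12$ and $\varepsilon=\frac15$. □

### 4.3. The case of one option.

*Proof of Proposition 1.4.* Normalize $V_0$ so that its supremum over laws of variance at most $1$ equals $1$. Then $G(xx^T)$ equals $1$ for the two coordinate vectors. By symmetry, it equals $4$ for $x=(1,\pm1)$. Hence the matrices of $\Gamma$ have diagonal entries at most $1$, and $\Gamma$ contains $xx^T$ for $x=(1,\pm1)$. By convexity, it contains every nonnegative matrix with unit diagonal.

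Let $(X,Z)$ be an optimal pair and $f$ a potential. We can add to $Z$ stochastic integrals against independent Brownian motions without changing $\mathbb E\langle X_1,Z_1\rangle$. We may thus assume that $Z^1$ and $Z^2$ are standard Brownian motions in the filtration of the pair.

Put $S\triangleq X^1_1$ and $\varepsilon\triangleq\|S-X^1_t\|_2$. Since $X_1\in\partial f(Z_1)$, the random convex function
$$\Lambda(y)\triangleq f(y,Z^2_1)-f(Z_1)-S\,(y-Z^1_1)$$
is nonnegative.

Replacing the increments of $Z^1$ after time $t$ by those of an independent Brownian motion gives another admissible martingale. Since $Z$ maximizes $\mathbb E[f(Z_1)]$, we get, with $\gamma$ independent of the pair,
$$\mathbb E\big[\Lambda(Z^1_t+\sqrt{1-t}\,\gamma)\big]\le\mathbb E[(S-X^1_t)(Z^1_1-Z^1_t)]\le\varepsilon.$$

Suppose that $\varepsilon\to0$ along a sequence of priors and optimal pairs. The variables $Z^1_t$ are tight, and the Gaussian density is bounded below on compact sets. Hence $\int_{-2}^2\Lambda(y)dy\to0$ in probability. By convexity, $\Lambda(0)$ and $\Lambda(1)$ tend to $0$ in probability. Taking their difference gives
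$$S-h(Z^2_1)\to0\text{ in probability},\qquad h\triangleq f(1,\cdot)-f(0,\cdot).$$

Choose a bounded Lipschitz function $\chi$ with positive variance under $\nu$, and put $Y\triangleq\chi(h(Z_1^2))$. Then $Y-\chi(X^1_t)\to0$ in $L^2$, so $\mathbb E[Var(Y\mid\mathcal F_t)]\to0$.

On the other hand, $Y$ is a function of the terminal value of a Brownian motion. Its Hermite expansion gives
$$\mathbb E[Var(Y\mid\mathcal F_t)]\ge(1-t)Var(Y)\longrightarrow(1-t)Var_\nu(\chi)>0.$$
This is a contradiction. □

## 5. Appendix

### 5.1. Auxiliary results.

**Theorem 5.1.** *The following results are classical.*

**(P1)** (Evans–Krylov; see [13, 21].) *Let $F$ be convex and uniformly elliptic, with $F(0)=0$. Continuous viscosity solutions of $\partial_tu+F(\nabla^2u)=0$ are classical in the interior of their domain. The local parabolic $C^{2,\alpha}$ norms are bounded in terms of local supremum norms.*

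**(P2)** (Krylov–Safonov; see [14, 21].) *Let $a$ be measurable with $\lambda I\le a\le\lambda^{-1}I$, and put $\mathcal L\triangleq\partial_t+\frac12Tr(a\nabla^2)$. Let $w\ge0$ be of class $C^{1,2}$ on $[s,t)\times\mathbb R^d$. The following hold, with $\beta>0$ and constants depending only on $d$, $\lambda$ and the sets and points involved.*

- *If $\mathcal Lw\le0$, then $(\int_Kw^\beta)^{1/\beta}\le Cw(s,z)$ for every compact $K\subset(s,t)\times\mathbb R^d$.*
- *If $\mathcal Lw=0$, then $w(s',z')\le Cw(s,z)$ for $s<s'<t$ and $|z|,|z'|\le R$.*
- *If $\mathcal Lw=0$ and $w$ is bounded, then $|w(s,z)-w(s,z')|\le C\|w\|_\infty(|z-z'|/\sqrt{t-s})^\beta$, with $C=C(d,\lambda)$.*

**(P3)** (Stroock–Varadhan [19, Theorem 7.2.1].) *Suppose in addition that $a$ is continuous on $(0,1)\times\mathbb R^d$. For $0<s<1$, there is a unique law $\mathbb P_{s,z}$ of a continuous martingale on $[s,1]$ starting from $z$ with covariance rate $a(t,Z_t)$. These laws form a Markov family.*

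We used the last two estimates of (P2) for functions $w(s,z)=\mathbb E_{s,z}[\phi(Z_t)]$ with $t\le1$. To justify this, mollify $a$. For bounded continuous $\phi$, the corresponding functions are classical solutions. The laws converge to $\mathbb P_{s,z}$ by tightness and uniqueness, so the estimates pass to the limit. Harnack's inequality compares two measures, and it therefore extends to nonnegative Borel functions $\phi$.

### 5.2. Technical proofs.

The first lemma is a version of Aldous's criterion [1].

**Lemma 5.2.** *Let $M$ be a continuous square-integrable martingale and let $\varepsilon>0$. Every dense subset of $[0,1]$ containing $0$ and $1$ has a finite subset $T$ for which there is $\eta>0$ with the following property. Every square-integrable càdlàg martingale $Y$ with $\mathcal D_T(Y,M)\le\eta$ satisfies $\mathcal D(Y,M)\le\varepsilon$.*

*Proof.* For a grid $T=\{0=t_0<\dots<t_N=1\}$ and $a>0$, put
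$$\ell(Y)^2\triangleq\sum_j\mathbb E\big[(|Y_{t_j}-Y_{t_{j-1}}|-a)_+^2\big].$$
Doob's inequality, applied on each interval of the grid, gives
$$\Big\|\max_j\sup_{t_{j-1}\le t\le t_j}|Y_t-Y_{t_{j-1}}|\Big\|_2\le a+2\ell(Y).$$
We also have $\ell(Y)\le\ell(M)+2\sqrt N\,\mathcal D_T(Y,M)$. Therefore
$$\mathcal D(Y,M)\le(1+4\sqrt N)\,\mathcal D_T(Y,M)+2a+4\ell(M).$$

As the mesh tends to $0$, the sum of the squared increments of $M$ converges in $L^1$, and the largest increment tends to $0$. Hence $\ell(M)\to0$. It remains to choose $a$, then $T$, then $\eta$. □

**Lemma 5.3.** *Let $(S,O)$ be square-integrable, with $[\![S]\!]$ atomless. Then $[\![(S,O)]\!]$ is a $d_{W_2}$-limit of laws $[\![(S,g(S))]\!]$ with $g$ smooth and compactly supported.*

*Proof.* This is the usual approximation of couplings by maps. Partition the space into cubes of diameter $\eta$. On a cube of positive probability, the conditional law of $S$ is atomless. So a Borel map sends it to the conditional law of $O$ given that $S$ lies in the cube.

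These maps define a function $g\in L^2([\![S]\!])$ with $d_{W_2}([\![(S,g(S))]\!],[\![(S,O)]\!])\le\eta$. Smooth compactly supported functions are dense in $L^2([\![S]\!])$, which concludes the proof. □

**Lemma 5.4.** *The mechanisms (N) and (S) satisfy A1–A5. For $d\ge3$ they have crowding out.*

*Proof.* Assumptions A1–A4 are immediate, and in both cases $Y\mapsto V([\![Y]\!])$ is convex. By [10, (8)], which does not use A5, $r(\Sigma)$ is the maximum of $V$ over centered laws with covariance at most $\Sigma$. So for every rectangular matrix $D$ with $d$ rows,
$$r(DD^T)=\sup\{V([\![DU]\!]):\mathbb E[U]=0,\ cov(U)\le I\}.$$
This is a convex function of $D$. Any two centered square-integrable variables are linear images of a common variable with identity covariance, so A5 follows.

For (N), let $v$ maximize $\|\cdot\|$ on the Euclidean unit circle of $\{0\}\times\mathbb R^2$, and let $(v,v')$ be an orthonormal basis of this plane. Then $r(vv^T)=\|v\|$. Since $\|x\|\le\|v\|\,|x|$ on the plane,
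$$r(vv^T+s^2v'v'^T)\le\|v\|\sqrt{1+s^2}.$$

For (S), let $\rho$ be the supremum of $V_0$ over laws of variance at most $1$. Then $r(\Sigma)\le\rho\sum_i\sqrt{\Sigma_{ii}}$. Take $v=(0,\dots,0,1,1)$ and $v'=(0,\dots,0,1)$. We have $r(vv^T)=2\rho$ and
$$r(vv^T+s^2v'v'^T)\le\rho\big(1+\sqrt{1+s^2}\big).$$

In both cases the excess over $r(vv^T)$ is nonnegative and is $O(s^2)$. □

For symmetric separate markets, the dual problem of Section 3.3 amounts to allocating time between two Brownian motions, a type of problem studied in [15].
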